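# Nearly Tight Tracking Regret Bounds for Online Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the tracking regret of online unconstrained submodular maximization up to a polylogarithmic factor. For $n$ elements, $T$ rounds, and a comparator sequence of path-length $P$, Matsuoka, Ito, and Ohsaka (2021) bounded the $1/2$-approximate tracking regret by $\tilde O(\sqrt{nT(n+P)})$. We give a polynomial-time algorithm with expected regret $O((n+P)\log^5 n)$. The bound does not depend on $T$, holds on every interval of rounds, and requires no knowledge of $P$. We also show that every algorithm, efficient or not, has regret $\Omega(\min\{T,n+P\})$.

## 1 INTRODUCTION

A function $f\colon 2^{[n]}\to\mathbb R$ is *submodular* if the marginal value of an element never increases as the set grows. In *online unconstrained submodular maximization*, a player repeatedly selects a subset and then sees a nonnegative submodular reward function. Even offline, an approximation ratio above $1/2$ by a constant requires exponentially many queries (Feige et al., 2011). The player is therefore compared with half the reward of a benchmark. *Tracking regret* lets this benchmark move, and the *path-length* $P$ counts its insertions and deletions.

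**Example: Cuts in a Changing Network.** In each round an arc appears, and the player earns one if the arc leaves the selected set. Suppose that a good cut changes $n$ times, by one vertex each time, over $T=n^3$ rounds. The existing tracking bound is $\tilde O(n^{5/2})$. Restarting a static algorithm at each change gives a guarantee no better than order $n^2$, since static regret can be $\Omega(n)$. Our bound is $\tilde O(n)$.

Table 1: Bounds on $1/2$-regret. All the upper bounds are attained in polynomial time.

| Reference | Comparator | Regret |
|---|---|---|
| Roughgarden and Wang (2018) | fixed | $O(n\sqrt T)$ |
| Harvey et al. (2020) | fixed | $O(\sqrt{nT})$ |
| Matsuoka et al. (2021, Theorem 4) | moving | $\tilde O(\sqrt{nT(n+P)})$ |
| **Theorem 1** | moving | $O((n+P)\log^5 n)$ |
| **Theorem 2** | moving | $\Omega(\min\{T,n+P\})$ |

### 1.1 Our Contributions

- We give a polynomial-time algorithm that pays $O(\log^5n)$ per element and per change of the comparator, however long the game lasts.
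- We give a lower bound that matches it up to this factor. The minimax tracking regret is thus $\tilde\Theta(\min\{T,n+P\})$.

A regret bound linear in $P$ calls for a nearly constant learning rate, which ordinarily incurs a stability cost in every round. We cancel this cost by using the interactions between elements. If the learner already believes that two interacting elements lie on opposite sides of the comparator, it earns extra reward by correlating them negatively. If it does not, we tighten the usual linear upper bound on the objective by a penalty for placing them on the same side.

### 1.2 Related Work

The double greedy algorithm of Buchbinder et al. (2015) attains ratio $1/2$ offline and underlies the upper bounds in Table 1. Our rounding modifies the product distribution on $[1/4,3/4]^n$ used by Matsuoka et al. (2021). Ene and Nguyen (2026, Lemma 3.1) show that this distribution leaves a quadratic surplus, and they credit an independent derivation to Quinn and Aggarwal. Lemma 5 extends that inequality to our correlated distribution.

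Tracking regret goes back to Herbster and Warmuth (1998). Bounds for other submodular classes and constraints appear in Xu et al. (2022), Si Salem et al. (2023), and Pedramfar and Aggarwal (2024). A reduction to worst-case online linear optimization stops at order $\sqrt{T(n+P)}$. Even for exp-concave losses, dynamic regret generally grows as $T^{1/3}$ (Li et al., 2026).

Our learner is a regularized Gaussian variant of the functional Steiner point of Sellke (2020). Blum and Burch (2000) connected movement costs with tracking. The perturbation and its potential function follow Kalai and Vempala (2005) and Abernethy et al. (2014). Lemma 4(c) adapts the level-1 inequality of Boolean analysis (O'Donnell, 2014).

## 2 PROBLEM SETTING

The player knows $T$ and $n\ge2$. In round $t$, the player draws $X_t\subseteq[n]$ and then receives an evaluation oracle for a submodular function $f_t\colon2^{[n]}\to[0,1]$. The adversary may choose $f_t$ using the past, but not the current draw. For a comparator sequence $\{X_t^*\}_{t=1}^T$, define

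$$R_T^{(1/2)}=\frac12\sum_{t=1}^Tf_t(X_t^*)-\sum_{t=1}^Tf_t(X_t),\qquad P=\sum_{t=1}^{T-1}|X_t^*\triangle X_{t+1}^*|.$$

## 3 PRELIMINARIES

We identify a set $X$ with its indicator vector and put $\sigma(X)=2X-\mathbf 1$, a vertex of $\mathcal K=[-1,1]^n$. For a set function $\phi$, let $\partial_i\phi(X)=\phi(X\cup\{i\})-\phi(X\setminus\{i\})$. The parameters are

$$L=\lceil K\log_2n\rceil,\qquad \mu=C_\mu L^4,\qquad\lambda=L\mu,\qquad\epsilon=\frac1{12L},\qquad\delta=\frac1{50}.$$

The absolute constants $C_\mu\ge50$ and $K\ge10$ are fixed in the proof of Theorem 1. The constants hidden in the lemmas depend on neither.

Within one round, we write $f=f_t$, $F=\max_Xf(X)$, and $f_0=f(\emptyset)+f([n])$. The symbol $\mathsf{err}$ denotes any quantity of absolute value at most $(nL)^{O(1)}2^{-L}F$.

### 3.1 Double Greedy Marginals

Fix a total order $\prec$ on $[n]$. Define the following functions of $X$:

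$$a_j=\partial_jf(X\cap\{i:i\prec j\}),\qquad b_j=-\partial_jf(X\cup\{i:i\succ j\}),\qquad c_j=a_j+b_j,$$

$$H^-_{ij}=-\partial_ia_j,\qquad H^+_{ij}=\partial_ib_j,\qquad H_{ij}=H^-_{ij}+H^+_{ij}.$$

None of them depends on $X_j$. Submodularity gives $c_j\ge0$ and $H^\pm_{ij}\ge0$. Also, $H_{ij}=0$ unless $i\prec j$. For $x\in\mathcal K$, let

$$\Lambda_X(x)=f(X)+\sum_j\Big(\frac{1+x_j}2(1-X_j)a_j+\frac{1-x_j}2X_jb_j\Big).$$

**Lemma 1.** *For all $X,U\subseteq[n]$, all $i$, and every initial segment $V$ of $\prec$,*

$$\sum_{j\in V}X_ja_j=f(X\cap V)-f(\emptyset),\qquad\sum_{j\in V}(1-X_j)b_j=f(X\cup V^c)-f([n]),\tag{1}$$

$$a_i-\partial_if(X)=\sum_jX_jH^-_{ij},\qquad b_i+\partial_if(X)=\sum_j(1-X_j)H^+_{ij},\tag{2}$$

$$\Lambda_X(\sigma(U))\ge f(U).\tag{3}$$

*Proof.* Move from $\emptyset$ or from $[n]$ to $X$ in the order $\prec$. Telescoping $f$ gives (1), and telescoping $\partial_if$ over $j\succ i$ gives (2). For (3), move from $U$ to $X$ in the same order. By submodularity, deleting $j$ loses at most $a_j$, and inserting $j$ loses at most $b_j$. □

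### 3.2 Perturbed Maximizers

For a continuous concave $W\colon\mathcal K\to\mathbb R$, define

$$\Phi_W(\theta)=\max_{x\in\mathcal K}\Big\{W(x)+\theta^\top x-\frac\mu2\|x\|_2^2\Big\},\qquad\Psi(W)=\mathbb E_{\theta\sim\mathcal N(0,\mu^2I)}\Phi_W(\theta).$$

Let $\zeta(\theta)$ be the maximizer. The functional $\Psi$ is convex in $W$. Optimality and strong concavity give, for all $p\in\mathbb R^n$,

$$\Phi_W(\theta+p)-\Phi_W(\theta)\le p^\top\zeta(\theta+p),\tag{4}$$

$$\mu\|\zeta(\theta+p)-\zeta(\theta)\|_2^2\le p^\top(\zeta(\theta+p)-\zeta(\theta)).\tag{5}$$

A *summary* of $W$ consists of a vector $z\in\mathcal K$, with entries that are multiples of $2^{1-L}$, and symmetric numbers $(d_{ij})_{i\ne j}$ such that

$$|z_i-\mathbb E\zeta_i|\le2^{2-L},\qquad\big|d_{ij}-\mathbb E|\zeta_i+\zeta_j|\big|\le2^{3-L},\qquad|z_i+z_j|\le d_{ij}\le2.$$

A small $d_{ij}$ means that the perturbed maximizer gives $i$ and $j$ nearly opposite values.

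## 4 PROPOSED ALGORITHM

### 4.1 Algorithm and Regret Bound

The procedure is stated in Algorithm 1, and its components are defined below.

**Algorithm 1** Tracking for online unconstrained submodular maximization

1. Set $W_0=0$. For $t=1,\dots,T$, perform steps 2–5.
2. Compute a summary $(z,d)$ of $W_{t-1}$.
3. Output $X_t\sim\mathcal D(z,d)$ and receive $f_t$.
4. Compute a concave surrogate $h_t$ of $f_t$ by Algorithm 2.
5. Define $W_t(x)=\max_{x'\in\mathcal K}\{W_{t-1}(x')+h_t(x')-\lambda\|x-x'\|_1\}$.

By induction, each $W_t$ is concave and $\lambda$-Lipschitz in the $\ell_1$ norm.

**Theorem 1.** *Algorithm 1 runs in polynomial time. For every comparator sequence,*

$$\mathbb E\big[R_T^{(1/2)}\big]=O\big((n+P)\log^5n\big).$$

*The same bound holds on every interval of rounds, with $P$ measured on that interval.*

**Correlated Rounding.** For $i\ne j$, put

$$r_i(j)=|\{k\ne i:d_{ik}\le d_{ij}\}|,\qquad B_{ij}=\frac1{4L\max\{r_i(j),r_j(i)\}}.$$

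Then $B_{ij}\ge1/(4Ln)$, and $\sum_{j\ne i}B_{ij}\le\frac1{4L}\sum_{r<n}\frac1r\le\frac14$. We say that $i$ has *level* $\ell\in[L]$ if $2^{-\ell}<|z_i|\le2^{1-\ell}$. A set $X\sim\mathcal D(z,d)$ is drawn as follows.

1. Draw independent $\beta_1,\dots,\beta_L$. Each equals $1-\epsilon$ with probability $1-1/L$ and is otherwise uniform on $[1-\epsilon,\,7/6-\epsilon]$. Set $q_i=1/2+\beta_\ell z_i/4$ if $i$ has level $\ell$, and $q_i=1/2$ if $z_i=0$.
2. Mark each pair $\{i,j\}$ independently with probability $B_{ij}$. Let $M$ be the matching formed by the marked pairs that meet no other marked pair.
3. Draw $X$ with marginals $q$, independently across unmatched elements and pairs of $M$. Give each pair of $M$ covariance $-\delta$.

We have $\mathbb E\beta_\ell=1$ and $q_i\in[1/5,4/5]$. The covariance multiplies each of the four probabilities of a pair by a factor in $[1/2,3/2]$, so the distribution is well defined.

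**Surrogates and Their Cost.** For $v\in\mathbb R^n_{\ge0}$, let $\mathrm{rk}(i)$ be the position of $i$ when $v$ is sorted in nonincreasing order, with ties broken by index. Define

$$\pi_i=\frac1{\sqrt{L\,\mathrm{rk}(i)}},\qquad y_i=\min_{j\ne i}\{B_{ij}+\pi_id_{ij}\},\qquad\mathrm{cost}(v)=\sum_iv_iy_i.\tag{6}$$

Then $\|\pi\|_2\le1$ and $1/(4Ln)\le y_i\le3$. A *$v$-bounded surrogate* is a function

$$h(x)=h_0+g^\top x-\sum_{i\ne j}w_{ij}|x_i+x_j|,\qquad|g_i|\le v_i,\quad w_{ij}\ge0,\quad\sum_{i\ne j}w_{ij}\le F.$$

For any expression of this shape, $h[z,d]$ denotes its value when $|x_i+x_j|$ is replaced by $d_{ij}$ and the affine part is evaluated at $z$. Put $Q=\mathrm{cost}(v)+\sum_{i\ne j}w_{ij}d_{ij}$.

The next two lemmas show that $Q$ controls the cost of learning, and that the rounding earns enough to pay it.

**Lemma 2.** *If $h_t$ is a $v$-bounded surrogate and $\|v\|_1\le50F$, then*

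$$\Psi(W_t)-\Psi(W_{t-1})\le h_t[z,d]+O(L^2/\mu)\,Q+\mathsf{err}.$$

**Lemma 3.** *Algorithm 2 returns a vector $v$ with $F/14\le\|v\|_1\le50F$ and a $v$-bounded surrogate $h$. They satisfy $h(\sigma(U))\ge f(U)-\mathsf{err}$ for all $U$, and*

$$h[z,d]\le2\,\mathbb E_{X\sim\mathcal D(z,d)}f(X)-\Omega(L^{-2})\,Q+\mathsf{err}.$$

Lemma 2 is proved in Appendix A, and Lemma 3 in Section 4.2.

*Proof of Theorem 1.* Section 4.3 bounds the running time and shows that all estimates are accurate with probability at least $1-1/T$. Failure adds at most one to the expected regret, so assume that they are accurate. Let $\rho_t$ be the mean of $f_t$ under the distribution used in round $t$.

Choose $C_\mu$ so that the coefficient of $Q$ in Lemma 2 is at most half of that in Lemma 3. Since $Q\ge F/(56Ln)$, for every $U$ we obtain

$$f_t(U)-2\rho_t\le h_t(\sigma(U))-\Psi(W_t)+\Psi(W_{t-1})-\Omega\Big(\frac F{nL^3}\Big)+\mathsf{err}.\tag{7}$$

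We have $n\le2^{L/K}$ and $L\ge K$. Hence a sufficiently large absolute constant $K$ makes the sum of the last two terms nonpositive.

Fix an interval $[t_1,t_2]$ with path-length $P$, and let $x_t^*=\sigma(X_t^*)$. Step 5 of the algorithm implies

$$W_{t_2}(x_{t_2}^*)\ge W_{t_1-1}(x_{t_1}^*)+\sum_{t=t_1}^{t_2}h_t(x_t^*)-2\lambda P.$$

The Lipschitz property and $\mathbb E\|\theta\|_1\le\mu n$ give $|\Psi(W_t)-W_t(x)|\le3\lambda n$ on $\mathcal K$. Summing (7) with $U=X_t^*$ therefore yields

$$\sum_{t=t_1}^{t_2}\Big(\frac12f_t(X_t^*)-\rho_t\Big)\le\lambda(3n+P).$$

Finally, $\mathbb E\rho_t=\mathbb Ef_t(X_t)$ and $\lambda=O(\log^5n)$. □

### 4.2 Construction of the Surrogate

Throughout this subsection, $X\sim\mathcal D(z,d)$. This distribution does not depend on $\prec$, so we may choose the order after seeing $f$.

The event that every $\beta_\ell$ equals $1-\epsilon$ has probability $(1-1/L)^L\ge1/4$. We write $\mathbb E_0$, or a bar, for expectation conditional on this event. Thus $\bar\phi\le4\mathbb E\phi$ whenever $\phi\ge0$. For a given order, define

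$$\Lambda(x)=\mathbb E\Lambda_X(x),\qquad v_i^\prec=\mathbb E(|a_i|+|b_i|)+\frac{f_0}n,$$

$$G=\mathbb E_0\sum_{(i,j):\{i,j\}\in M}H_{ij},\qquad S=f_0+\sum_iz_i^2\bar c_i+G.$$

Also let $\nu(V)=\max_{Y\subseteq V}f(Y)+\max_{Y\subseteq V}f([n]\setminus Y)$. The following four lemmas are proved in Appendix B. The first collects properties of the rounding.

**Lemma 4.** *Conditionally on any $(\beta,M)$, the following hold.*

*(a) Each value of $X_i$ has probability at least $1/10$ given the other coordinates. Moreover, $\mathbb Ec_i\le\sum_j\mathbb EH_{ij}\le10\,\mathbb Ec_i$.*

*(b) Every set function $\phi$ satisfies $\partial\mathbb E\phi/\partial q_i=\mathbb E\partial_i\phi$. If $\phi$ does not depend on $X_j$, then $\mathrm{Cov}(X_j,\phi)$ equals $-\delta\,\mathbb E\partial_k\phi$ when $\{k,j\}\in M$, and zero when $j$ is unmatched.*

*(c) If $0\le\phi\le(n+1)F$ and $\|\pi\|_2\le1$, then $\sum_i\pi_i|\mathbb E\partial_i\phi|\le20L\,\mathbb E\phi+\mathsf{err}$.*

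*(d) Every $V\subseteq[n]$ satisfies $\mathbb E[f(X\cap V)+f(X\cup V^c)]\ge\nu(V)/25$.*

*In addition, averaging over $M$ gives*

*(e) $\sum_{i\ne j}B_{ij}\bar H_{ij}\le20G$.*

The second shows that twice the expected reward exceeds the affine bound at $z$ by a multiple of $S$.

**Lemma 5.** *For every order, $\Lambda(z)\le2\mathbb Ef(X)-S/400$.*

The third supplies a convex penalty that can be subtracted from $\Lambda$. Put

$$I=\{i:|z_i|\le\epsilon/4\},\qquad m_j=\frac{(1-\epsilon)z_j}2,\qquad\alpha_i=\frac{(1+\epsilon)z_i}2,$$

$$A_{ij}(x)=2(\alpha_i-m_j)-2(1-\alpha_im_j)x_i,$$

$$N^\pm_{ij}(x)=(1\pm m_j)(1-|\alpha_i|)\,|x_i+x_j|\pm A_{ij}(x).$$

For $\pi\ge0$ with $\|\pi\|_2\le1$, let

$$N(x)=\sum_{i\in I}\pi_i\sum_{j\ne i}\big(\bar H^+_{ij}N^+_{ij}(x)+\bar H^-_{ij}N^-_{ij}(x)\big),\qquad\Delta=\sum_{i\in I}\pi_i\sum_{j\ne i}\bar H_{ij}d_{ij}.$$

**Lemma 6.** *There is an absolute constant $C_0\ge10$ such that, for every order, every such $\pi$, and every $U$,*

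$$N(\sigma(U))\le C_0L\big(\Lambda(\sigma(U))-f(U)+G\big)+\mathsf{err},\qquad N[z,d]\ge\frac\epsilon2\Delta-10S.$$

The fourth chooses an order in which the interactions account for the marginals. For $y\in(0,3]^n$, let $\hat y_i$ be the largest integer power of $18$ not exceeding $y_i$. The *order induced by $y$* sorts the elements by nonincreasing $\hat y_i$, and breaks ties by nonincreasing $z_i$.

**Lemma 7.** *Every order $\prec'$ satisfies $F/13\le\|v^{\prec'}\|_1\le42F$. Moreover, for every $y\in(0,3]^n$,*

$$\sum_iy_iv_i^{\prec'}=O\Big(\sum_iy_i\bar c_i+f_0+G\Big),$$

*where $\bar c$ and $G$ refer to the order induced by $y$.*

**Algorithm 2** Surrogate for one round

1. Set $v'=v^{\prec'}$ for an arbitrary order $\prec'$.
2. Compute $\pi,y$ from $v'$ by (6). Let $\prec$ be the order induced by $y$, and set $v=v^\prec$.
3. If $\mathrm{cost}(v)>2\,\mathrm{cost}(v')$, set $v'=v$ and return to step 2.
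4. With the current $\prec$ and $\pi$, return $v$ and $h=\Lambda-\kappa N+\kappa C_0LG$, where $\kappa=1/(3000C_0L)$.

*Proof of Lemma 3.* We use exact expectations here and treat sampling in Section 4.3. By Lemma 7, every cost lies between $F/(52Ln)$ and $126F$. The loop therefore ends after $O(L)$ iterations.

The coefficient of $x_i$ in $\Lambda$ has magnitude at most $v_i/2$. By Lemma 4(a), $\sum_j\bar H_{ij}\le10\bar c_i\le40v_i$. The affine part of $\kappa N$ thus contributes at most $120\kappa v_i\le v_i/2$. Also $w_{ij}\le\frac32\kappa\pi_i\bar H_{ij}$ for $i\in I$, and $w_{ij}=0$ otherwise. Hence

$$\sum w_{ij}\le60\kappa\|v\|_1\le F,\qquad\sum w_{ij}d_{ij}\le\Delta.$$

In particular, $h$ is $v$-bounded.

Lemma 6 and (3) give

$$h(\sigma(U))-f(U)\ge(1-\kappa C_0L)\big(\Lambda(\sigma(U))-f(U)\big)-\mathsf{err}\ge-\mathsf{err}.$$

Since $10\kappa+\kappa C_0L\le1/800$, Lemmas 5 and 6 give

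$$h[z,d]\le2\mathbb Ef(X)-\frac S{800}-\frac{\kappa\epsilon}2\Delta+\mathsf{err}.\tag{8}$$

It remains to bound $Q$. For $i\in I$, Lemma 4(a) and (6) imply $y_i\bar c_i\le\sum_{j\ne i}\bar H_{ij}(B_{ij}+\pi_id_{ij})$. For $i\notin I$, we have $y_i\le3\le48z_i^2/\epsilon^2$. By Lemma 4(e),

$$\sum_iy_i\bar c_i\le20G+\Delta+48\epsilon^{-2}S.$$

The stopping rule and Lemma 7 now give $\mathrm{cost}(v)\le2\sum_iy_iv_i'=O(\Delta+L^2S)$. Thus $Q=O(\Delta+L^2S)$. Since $\kappa\epsilon=\Omega(L^{-2})$, the claim follows from (8). □

### 4.3 Time Complexity

Unrolling the recursion for $W_t$ expresses $\zeta(\theta)$ as the solution of a convex quadratic program with $O(n^2t)$ variables and constraints. Such programs are solvable in polynomial time (Kozlov et al., 1980). By (5), $\zeta$ is Lipschitz, so $\theta$ may be rounded to finite precision.

Every expectation used by the algorithm is estimated from $O(4^L\log(nT))=n^{O(1)}\log(2T)$ fresh samples. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every estimate is within $2^{-L}$ times the range of its variable. To obtain a summary, round the estimate of $\mathbb E\zeta$ to the grid. Then raise each estimated $d_{ij}$ to $|z_i+z_j|$ if necessary.

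The variables estimated in Algorithm 2 have magnitude $O(nF)$, so their errors are $\mathsf{err}$. The estimates of $v_i$ and $w_{ij}$ remain nonnegative. Lemmas 6 and 7 hold for arbitrary $\pi$ and $y$, so they apply when ranks are computed from the estimated vectors. Clipping $g_i$ to the estimated interval $[-v_i,v_i]$ changes $h$ and $h[z,d]$ by $\mathsf{err}$. Hence Lemma 3 holds for the estimated $v$ and $h$ when $K$ is large.

Each round uses $n^{O(1)}\log(2T)$ oracle calls, all to the current objective, and time polynomial in $n$ and $T$.

## 5 LOWER BOUND

Theorem 1, together with the trivial bound $T/2$, is optimal up to its logarithmic factor.

**Theorem 2.** *Let $n\ge3$, $T\ge1$, and $P\ge0$. For every algorithm, there are submodular functions $f_t\colon2^{[n]}\to\{0,1\}$ and a comparator sequence of path-length at most $P$ such that*

$$\mathbb E\big[R_T^{(1/2)}\big]\ge\frac16\min\{T,\lfloor n/3\rfloor+\lfloor P/2\rfloor\}.$$

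*Proof.* Let $T'$ be this minimum, and set $f_t=0$ for $t>T'$. Assign disjoint triples of elements to the first $\min\{T',\lfloor n/3\rfloor\}$ rounds, and any triple to the remaining rounds up to $T'$. In each of these rounds, draw a uniform ordered pair $(i,j)$ of distinct elements of the triple. Use the directed cut function $f_t(X)=X_i(1-X_j)$.

A set cuts at most two of the six ordered pairs, so the player earns at most $1/3$ per round in expectation. One fixed comparator earns one in all the initial rounds. In each later round up to $T'$, changing at most two elements lets it earn one again. The expected regret is at least $T'(1/2-1/3)$, and some realization attains this value. □

## 6 CONCLUSION

We showed that the minimax $1/2$-tracking regret of unconstrained submodular maximization is $\tilde\Theta(\min\{T,n+P\})$, and that this rate is attainable in polynomial time. Whether the factor $\log^5n$ can be removed remains open. Our running time is also a much larger polynomial than that of Matsuoka et al. (2021). It would be useful to attain the same regret with nearly linear work per round.

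## A PROOF OF LEMMA 2

Write $W=W_{t-1}$ and $h=h_t$. Let $\zeta$ refer to $W$, and let $\pi,y$ be computed from $v$.

**Gaussian shifts.** If $|\phi|\le2$ and $\|p\|_2\le\mu/\sqrt L$, then

$$|\mathbb E\phi(\theta+p)-\mathbb E\phi(\theta)|\le O\big(\sqrt L\,\|p\|_2/\mu\big)\,\mathbb E|\phi(\theta)|+O(2^{-L}).\tag{9}$$

Indeed, the likelihood ratio is $\exp(\eta Z-\eta^2/2)$, where $\eta=\|p\|_2/\mu$ and $Z$ is standard normal. It equals $1+O(\eta\sqrt L)$ when $|Z|\le3\sqrt L$. The complementary event has probability $O(2^{-L})$ under both measures. All shifts below have norm at most $50L$, so (9) applies to them.

**The movement step.** If $\|\theta\|_\infty\le\lambda-\mu$, then $\theta^\top x-\frac\mu2\|x\|_2^2$ is $\lambda$-Lipschitz on $\mathcal K$ in the $\ell_1$ norm. In that case $\Phi_{W_t}(\theta)=\Phi_{W+h}(\theta)$. The remaining values of $\theta$ have probability $O(n2^{-L})$. Since $W$ is $\lambda$-Lipschitz, we always have $W_t\le W+\max h\le W+h+O(F)$. Therefore

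$$\Psi(W_t)\le\Psi(W+h)+\mathsf{err}.$$

**Splitting the surrogate.** Split $h-h_0$ into its absolute-value part and one linear part for each class $J_k=\{i:2^k\le\mathrm{rk}(i)<2^{k+1}\}$. Pad with zero functions to obtain exactly $L$ parts $h^{(1)},\dots,h^{(L)}$. Convexity of $\Psi$ gives

$$\Psi(W+h)-\Psi(W)\le h_0+\frac1L\sum_{l=1}^L\big(\Psi(W+Lh^{(l)})-\Psi(W)\big).\tag{10}$$

**The absolute-value part.** Fix $i\ne j$, and define $p$ by $p^\top x=L(x_i+x_j)$. By (4), subtracting $|p^\top x|$ from $W$ changes $\Phi_W(\theta)$ by at most

$$\min\{0,\,-p^\top\zeta(\theta-p),\,p^\top\zeta(\theta+p)\}=-\big(p^\top\zeta(\theta-p)\big)_+-\big(-p^\top\zeta(\theta+p)\big)_+.$$

The equality uses $p^\top\zeta(\theta-p)\le p^\top\zeta(\theta+p)$, which follows from (5). Apply (9) to the positive and negative parts of $\zeta_i+\zeta_j$. The expected change is at most

$$-L\big(1-O(L^{3/2}/\mu)\big)d_{ij}+O(L2^{-L}).$$

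Since $\sum w_{ij}\le F\le1$, we may use convexity of $\Psi$ once more. This part contributes at most $-(1-O(L^2/\mu))\sum w_{ij}d_{ij}+\mathsf{err}$ to (10).

**The linear parts.** Fix a class $J_k$. Let $p$ equal $Lg$ on $J_k$ and zero elsewhere. Then $\|p\|_1\le50L$. For $i\in J_k$ we have $v_i\le50\cdot2^{-k}$, so

$$\|p\|_2\le50L\,2^{-k/2}=O(L^{3/2}\pi_i).$$

Put $\xi=\mathbb E[\zeta(\theta+p)-\zeta(\theta)]$. By (4), adding $p^\top x$ to $W$ increases $\Psi$ by at most $p^\top z+p^\top\xi+\mathsf{err}$. By (5) and Jensen's inequality,

$$\mu\|\xi\|_2^2\le p^\top\xi.\tag{11}$$

By (9), there is $\omega=O(\sqrt L\|p\|_2/\mu)$ such that $|\xi_i+\xi_j|\le\omega d_{ij}+O(2^{-L})$ for all $i\ne j$. Among the $r_i(j)$ indices $j'\ne i$ with $d_{ij'}\le d_{ij}$, one satisfies $|\xi_{j'}|\le\|\xi\|_2/\sqrt{r_i(j)}$. Hence

$$|\xi_i|\le\|\xi\|_2/\sqrt{r_i(j)}+\omega d_{ij}+O(2^{-L}).$$

We may instead bound $|\xi_j|$ in this way and then pass from $j$ to $i$. The better of the two bounds gives

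$$|\xi_i|\le2\|\xi\|_2\sqrt{LB_{ij}}+2\omega d_{ij}+O(2^{-L}).$$

For $i\in J_k$, we have $\omega=O(L^2\pi_i/\mu)$. Choose $j$ to attain the minimum defining $y_i$, and set $Y=\sum_i|p_i|y_i$. The Cauchy–Schwarz and AM–GM inequalities yield

$$p^\top\xi\le2\|\xi\|_2\sqrt{L\|p\|_1Y}+O(L^2/\mu)Y+\mathsf{err}\le\frac\mu2\|\xi\|_2^2+O(L^2/\mu)Y+\mathsf{err}.$$

By (11), $p^\top\xi\le O(L^2/\mu)Y+\mathsf{err}$. Also $Y\le L\sum_{i\in J_k}v_iy_i$. The linear parts therefore contribute at most $g^\top z+O(L^2/\mu)\,\mathrm{cost}(v)+\mathsf{err}$ to (10). □

## B PROOFS FOR THE SURROGATE

Throughout this appendix, $s=\sigma(X)$.

### B.1 Proof of Lemma 4

(a) Each marginal probability is at least $1/5$, and the covariance changes a conditional probability by a factor of at least $1/2$. For the second claim, (2) gives $c_i=\sum_j(X_jH^-_{ij}+(1-X_j)H^+_{ij})$, and $H^\pm_{ij}$ does not depend on $X_j$.

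(b) The law of a matched pair $\{k,j\}$ is its product law minus $\delta s_ks_j$. The correction does not depend on $q$, which gives the derivative formula. For the covariance, write $\phi(X)=\phi(X\setminus\{k\})+X_k\partial_k\phi(X)$. Both $\phi(X\setminus\{k\})$ and $\partial_k\phi(X)$ are independent of $(X_k,X_j)$.

(c) Let $Z_i$ be $s_i$ divided by the conditional probability of the realized value of $X_i$ given the other coordinates. Then $\mathbb E[\phi Z_i]=\mathbb E\partial_i\phi$, $\mathbb EZ_i=0$, and $|Z_i|\le10$. Moreover, $Z_i$ depends only on $X_i$ and its partner, if any.

Put $Z=\sum_i\pi_i\,\mathrm{sign}(\mathbb E\partial_i\phi)Z_i$. Hoeffding's inequality over the independent blocks gives $\Pr(Z>\tau)\le e^{-\tau^2/400}$ for $\tau>0$. Consequently,

$$\mathbb E[\phi Z]\le20L\,\mathbb E\phi+(n+1)F\,\mathbb E(Z-20L)_+\le20L\,\mathbb E\phi+\mathsf{err}.$$

(d) Correlating a pair $\{i,j\}$ changes $\mathbb E\phi$ by $-\delta\,\mathbb E\partial_i\partial_j\phi$, which is nonnegative for submodular $\phi$. We may therefore assume $M=\emptyset$.

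The Lovász extension of a submodular function is convex (Lovász, 1983). The expected value of a nonnegative submodular function is thus at least its Lovász extension at the marginals. With marginals in $[1/5,4/5]$, this is at least one fifth of its value on the full set. It is also at least one fifth of its value on the empty set.

Fix $Y\subseteq V$. Apply the first bound to the coordinates in $Y$, and the second to those in $V\setminus Y$. This gives $\mathbb Ef(X\cap V)\ge f(Y)/25$. The same argument for $Y\mapsto f([n]\setminus Y)$ and the random set $[n]\setminus X$ handles the other term.

(e) Fix $i\prec j$. Let $\mathcal F$ be the family of pairs meeting $\{i,j\}$, including that pair itself. Their marking probabilities sum to at most $1/2$. Let $H^0$ be the $\mathbb E_0$-expectation of $H_{ij}$ given that no pair in $\mathcal F$ is marked.

Marking one more pair either adds it to $M$ or removes at most two pairs from $M$. This multiplies the probability of any set $X$ by at most four. Hence

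$$\bar H_{ij}\le H^0\prod_{\{k,l\}\in\mathcal F}(1+3B_{kl})\le e^{3/2}H^0\le5H^0.$$

With probability at least $B_{ij}/2$, the only marked pair in $\mathcal F$ is $\{i,j\}$. In that case it belongs to $M$, and the conditional expectation of $H_{ij}$ is at least $H^0/2$. The pair therefore contributes at least $B_{ij}\bar H_{ij}/20$ to $G$. □

### B.2 Proof of Lemma 5

Put $\gamma_j=(2+z_j)a_j-(2-z_j)b_j$. Then $H_{ij}\le-\partial_i\gamma_j\le3H_{ij}$. By (1),

$$2f(X)=f_0+\sum_j\big(X_ja_j+(1-X_j)b_j\big).$$

Substituting this and $X_j=(1+s_j)/2$ gives the identity

$$2f(X)-\Lambda_X(z)=\frac{f_0}2+\frac18\sum_jz_j^2c_j+\frac14\sum_j\Big(s_j-\frac{z_j}2\Big)\gamma_j.\tag{12}$$

Let $\phi_\ell=\sum_{j\text{ of level }\ell}z_j\mathbb E[\gamma_j\mid\beta,M]$. By Lemma 4(b), the conditional expectation of the last term of (12) is at least

$$\frac18\sum_\ell(\beta_\ell-1)\phi_\ell+\frac\delta2\sum_{(i,j):\{i,j\}\in M}\mathbb E[H_{ij}\mid\beta,M].$$

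Fix $M$ and all multipliers except $\beta_\ell$, and view $\phi_\ell$ as a function of $\beta_\ell$. Within one level, $|z_j|\le2|z_i|$. Lemma 4(a,b) therefore gives

$$|\phi_\ell'|\le\frac34\sum_{i,j\text{ of level }\ell}|z_iz_j|\,\mathbb E[H_{ij}\mid\beta,M]\le15\sum_{i\text{ of level }\ell}z_i^2\,\mathbb E[c_i\mid\beta,M].$$

The variable $\beta_\ell$ has mean one, satisfies $|\beta_\ell-1|\le1/6$, and has density $6/L$ away from its atom. Thus

$$\big|\mathbb E[(\beta_\ell-1)\phi_\ell]\big|=\big|\mathbb E[(\beta_\ell-1)(\phi_\ell-\phi_\ell(1-\epsilon))]\big|\le\frac1{6L}\int_{1-\epsilon}^{7/6-\epsilon}|\phi_\ell'|\le\frac1{36}\mathbb E|\phi_\ell'|.$$

Since $15/36<1/2$, taking expectations in (12) yields

$$2\mathbb Ef(X)-\Lambda(z)\ge\frac{f_0}2+\frac1{16}\sum_iz_i^2\,\mathbb Ec_i+\frac\delta2\,\mathbb E\sum_{(i,j):\{i,j\}\in M}H_{ij}\ge\frac S{400}.\qquad\square$$

### B.3 Proof of Lemma 6

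Let $x=\sigma(U)$ and $\Gamma(X)=\Lambda_X(x)-f(U)$. By (3), $0\le\Gamma\le(n+1)F$. Taking the difference in $X_i$ and using (2), we obtain

$$4\partial_i\Gamma=\sum_jH^+_{ij}\big[2-(1-s_j)x_i-(1+s_j)x_j\big]-\sum_jH^-_{ij}\big[2+(1+s_j)x_i+(1-s_j)x_j\big].\tag{13}$$

Condition on $M$ and on every $\beta_\ell$ being $1-\epsilon$. Then $s_j$ has mean $m_j$. Apply Lemma 4(c) and average over $M$. Since $|\alpha_i-x_i|\le2$, this gives

$$\sum_{i\in I}4\pi_i(\alpha_i-x_i)\,\mathbb E_0\partial_i\Gamma\le O(L)\,\mathbb E_0\Gamma+\mathsf{err}\le O(L)\big(\Lambda(x)-f(U)\big)+\mathsf{err}.\tag{14}$$

We next replace $s_j$ by $m_j$ in (13). Under the same conditioning, this has no effect in expectation when $j$ is unmatched. If $j$ is matched to $k$, Lemma 4(b) and the commutativity of differences give

$$\mathrm{Cov}(s_j,H^\pm_{ij})=-2\delta\,\mathbb E\partial_kH^\pm_{ij}=-2\delta\,\mathbb E\partial_iH^\pm_{kj}.$$

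Lemma 4(c), applied to the nonnegative function $H^\pm_{kj}$, shows that

$$\sum_i\pi_i\,|\mathrm{Cov}(s_j,H^\pm_{ij})|\le O(L)\,\mathbb EH^\pm_{kj}+\mathsf{err}.$$

Sum over $j$ and average over $M$. The replacement changes the left side of (14) by at most $O(L)G+\mathsf{err}$.

For $x_i,x_j\in\{-1,1\}$, checking the four cases gives

$$(\alpha_i-x_i)\big[2-(1-m_j)x_i-(1+m_j)x_j\big]=(1+m_j)\big(|x_i+x_j|-\alpha_i(x_i+x_j)\big)+A_{ij}(x).$$

The right side is at least $N^+_{ij}(x)$. Negating $x$, $m_j$, and $\alpha_i$ shows likewise that

$$-(\alpha_i-x_i)\big[2+(1+m_j)x_i+(1-m_j)x_j\big]\ge N^-_{ij}(x).$$

After the replacement, the left side of (14) is therefore at least $N(x)$. This proves the first claim.

For the second claim, observe that

$$A_{ij}(z)=-(1-\epsilon)(z_i+z_j)+2\alpha_im_jz_i,\qquad|2\alpha_im_jz_i|\le z_i^2.$$

Let $i\in I$. If $z_i+z_j\le0$, we use $(1+m_j)(1-|\alpha_i|)\ge\epsilon/2$. If $z_i+z_j>0$, then $m_j\ge-\epsilon/4$, so $(1+m_j)(1-|\alpha_i|)\ge1-\epsilon/2$, and we use $z_i+z_j\le d_{ij}$. In both cases,

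$$N^+_{ij}[z,d]\ge\frac\epsilon2d_{ij}-z_i^2.$$

Negating $z$ gives the same bound for $N^-_{ij}$. Summing, with $\pi_i\le1$ and $\sum_j\bar H_{ij}\le10\bar c_i$, completes the proof. □

### B.4 Proof of Lemma 7

We first show that every order and every set $V$ satisfy

$$\sum_{i\in V}\mathbb E(|a_i|+|b_i|)\le20\,\nu(V).\tag{15}$$

For a fixed $X$, let $Y=\{i\in V\cap X:a_i>0\}$. By submodularity, each $a_i$ with $i\in Y$ is at most the marginal value of $i$ on its predecessors in $Y$. Hence $\sum_{i\in V}X_i(a_i)_+\le f(Y)$. Symmetrically, $\sum_{i\in V}(1-X_i)(b_i)_+\le f([n]\setminus Y')$, where $Y'=\{i\in V\setminus X:b_i>0\}$.

Lemma 4(a) now gives $\sum_{i\in V}\mathbb E[(a_i)_++(b_i)_+]\le10\,\nu(V)$. Since $a_i+b_i\ge0$, we have $|a_i|+|b_i|\le2((a_i)_++(b_i)_+)$. This proves (15).

Taking $V=[n]$ gives $\|v^{\prec'}\|_1\le42F$. By (1) and Lemma 4(d), $\|v^{\prec'}\|_1\ge2\mathbb Ef(X)\ge2F/25\ge F/13$.

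Let $\tau$ range over the distinct values of $\hat y$, and put $V_\tau=\{i:\hat y_i\ge\tau\}$. Since $y_i\le18\hat y_i$, inequality (15) gives

$$\sum_iy_iv_i^{\prec'}\le3f_0+360\sum_\tau\tau\,\nu(V_\tau).\tag{16}$$

Now use the order induced by $y$, and condition on every $\beta_\ell$ being $1-\epsilon$. Then $q_i=(1+m_i)/2\in[1/4,3/4]$. Put $\tilde y_i=\hat y_iq_i/(1-q_i)$.

Both $\hat y$ and $\tilde y$ are at most $3$ and nonincreasing along the order. Append a zero to each sequence. Each then drops by at least $\tau/6$ at the end of the initial segment $V_\tau$. For $\tilde y$, this holds because the last value in $V_\tau$ is at least $\tau/3$ and the next is at most $3\tau/18$.

Using $\bar c_i\ge0$ and then Lemma 4(b), we have

$$\sum_iy_i\bar c_i\ge\sum_i\big(\hat y_iq_i\bar a_i+\tilde y_i(1-q_i)\bar b_i\big)\ge\mathbb E_0\sum_i\big(\hat y_iX_ia_i+\tilde y_i(1-X_i)b_i\big)-3\delta G.$$

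Sum by parts using (1). Since $f\ge0$, we may discard all initial segments other than the sets $V_\tau$. Lemma 4(d) then gives

$$\sum_iy_i\bar c_i\ge\frac1{150}\sum_\tau\tau\,\nu(V_\tau)-3f_0-3\delta G.$$

Together with (16), this proves the lemma. □
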